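# Function representation by neural SDEs whose minimum action is nearly quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veeravalli and Raginsky related the function realized by a neural stochastic differential equation (SDE) to the minimum action of a deterministic control system. They attributed the nonlinearity of the function to the failure of the action to be quadratic. We ask how nonlinear the function can be when the action is within a factor $e^{\pm\varepsilon}$ of a quadratic form. For additive noise, an $L$-Lipschitz drift and horizon $T$, we show that the function is affine up to an error of order $\varepsilon\sqrt T+\varepsilon^{3/2}\sqrt L\,T$, and that this order is attained. At $L\asymp\varepsilon^{-3}$, every continuous function on a compact set can be approximated while the action stays $\varepsilon$-close to that of Brownian motion. For state-dependent noise, the corresponding threshold is $L\asymp\varepsilon^{-1}$.

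## 1 Introduction

A neural SDE turns an Itô diffusion in $\mathbb R^d$ into a function of its initial condition:
$$
dX_t=f(X_t)\,dt+g(X_t)\,dW_t,\qquad F(x)=\mathbf E[\langle\alpha,X_T\rangle\mid X_0=x].\tag{1.1}
$$
Veeravalli and Raginsky (2022, 2023) proposed to study $F$ through the *minimum action*
$$
I_T(x,y):=\inf\Big\{\frac12\int_0^T|u|^2dt:\ \dot z=f(z)+g(z)u,\ z(0)=x,\ z(T)=y\Big\}.
$$
For a linear SDE, $I_T$ is quadratic and $F$ is affine. Drawing on the density estimates of Sheu (1991), they argued that the ability of (1.1) to represent nonlinear functions is governed by how far $I_T$ is from a quadratic form. This suggests a quantitative question: *if $I_T$ agrees with a quadratic form up to a factor $e^{\pm\varepsilon}$, how far from affine can $F$ be?*

Informally, the answer for additive noise and an $L$-Lipschitz drift is
$$
\text{worst-case nonlinearity of }F\ \asymp\ |\alpha|\big(\varepsilon\sqrt T+\varepsilon^{3/2}\sqrt L\,T\big).\tag{1.2}
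$$
The upper bound (Theorem 3.1) holds for every quadratic form and uses the action at a single horizon. The lower bound (Theorem 4.1) holds already for the Brownian form $|y-x|^2/2T$.

Thus, for fixed $T$, a nearly quadratic action forces a nearly affine function when $L\ll\varepsilon^{-3}$. At $L\asymp\varepsilon^{-3}$ it permits universal approximation, with two extra state coordinates (Theorem 5.1). If the noise may depend on the state, the transition for the Brownian form occurs at $L\asymp\varepsilon^{-1}$.

Earlier comparisons between a diffusion and its deterministic counterpart do not resolve this question. The density bounds of Sheu (1991), Delarue and Menozzi (2010), and Menozzi, Pesce and Zhang (2021) have different upper and lower constants, which depend on $L$ and are not shown to merge as $\varepsilon\to0$. Contraction estimates (Pham, Tabareau and Slotine, 2009) assume a pointwise condition on the Jacobian of $f$. Linearization estimates (Blake, Maclean and Balasuriya, 2023) concern small noise.

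The closest precedent for our lower bound is the *stochastic Stokes drift* of Jansons and Lythe (1998). By a formal expansion, they found that travelling waves can transport diffusing particles even when they do not transport noiseless ones. Related effects appear in Büttiker (1987) for state-dependent noise, and in the ballistic random walks of Huang and Kumagai (2016). We use this mechanism in autonomous systems whose action is controlled between all pairs of points. Our upper bound shows that no other mechanism does better. Its proof combines an identity for the controllability Gramian with geometric rigidity (John, 1961; Friesecke, James and Müller, 2002) and the entropy method of Nash (1958).

**Notation.** We write $\mathrm{Id}$ for the identity matrix, $D$ for the spatial Jacobian, and $\varphi_t$ for the flow of $\dot x=f(x)$. Fix a smooth even probability density $\omega$ supported in the unit ball, and put $\omega_\ell=\ell^{-d}\omega(\cdot/\ell)$ and $m^\ell=m*\omega_\ell$. The average of $m$ over a ball $B$ is $m_B$, and
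$$[m]:=\sup_B\big((|m-m_B|^2)_B\big)^{1/2}$$
is its BMO seminorm. Since $\int\nabla\omega=0$, we have $|\nabla m^\ell|\le C_d[m]/\ell$. Constants $C,c>0$ may change from line to line.

## 2 The set-up and two analytic tools

Both $F$ and $I_T$ depend on $g$ only through $a=gg^\top$, so we take $g=a^{1/2}$. We work under the hypotheses of Veeravalli and Raginsky (2022).

**Assumption 2.1.** The drift $f$ is $L$-Lipschitz, $a$ is Lipschitz, and $\lambda_0\mathrm{Id}\preceq a\preceq\lambda_1\mathrm{Id}$ with $\lambda_0>0$.

The noise is *additive* if $a\equiv\mathrm{Id}$. Any constant $a$ reduces to this case by a linear change of coordinates. Given a matrix $A$, a vector $y_0$ and a positive definite $\Sigma$, let
$$
Q(x,y)=\frac1{2T}\big\langle y-Ax-y_0,\ \Sigma^{-1}(y-Ax-y_0)\big\rangle .
$$
We say that $I_T$ is *$\varepsilon$-close to $Q$* if
$$
e^{-\varepsilon}Q(x,y)\le I_T(x,y)\le e^{\varepsilon}Q(x,y)\qquad\text{for all }x,y\in\mathbb R^d.\tag{2.1}
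$$
If this holds with $A=\Sigma=\mathrm{Id}$ and $y_0=0$, we call the system *$\varepsilon$-Brownian*.

Replacing $X_t$ by $T^{-1/2}X_{Tt}$ preserves $\varepsilon,A,\Sigma,\lambda_0,\lambda_1$. It replaces $L$ by $LT$ and divides the output by $\sqrt T$. All proofs are therefore given for $T=1$ and $|\alpha|=1$.

Our first tool is the following rigidity estimate, which is trivial for $d=1$.

**Theorem 2.1 (Friesecke, James and Müller, 2002).** For every ball $B$ and $\psi\in W^{1,2}(B;\mathbb R^d)$, there is $O\in SO(d)$ with
$$\|D\psi-O\|_{L^2(B)}\le C_d\|\operatorname{dist}(D\psi,SO(d))\|_{L^2(B)}.$$

The second is a compensation estimate in the spirit of Coifman, Lions, Meyer and Semmes (1993).

**Lemma 2.1.** Let $\rho$ be a smooth positive probability density with finite Fisher information $J=\int|\nabla\rho|^2/\rho$. For every bounded measurable vector field $m$,
$$\Big|\int\langle m,\nabla\rho\rangle\Big|\le C_d[m]\sqrt J.$$

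*Proof.* Put $r=J^{-1/2}$ and $\psi=\sqrt\rho$. Integration by parts bounds the contribution of $m^r$ by $C[m]/r$.

On each cube $\square$ of side $r$, the John–Nirenberg inequality bounds the normalized $L^{d+2}$ norm of $m-m^r$ by $C[m]$. Hölder's inequality and the Sobolev embedding into $L^{2+4/d}$ give
$$\int_\square|m-m^r|^2\psi^2\le C[m]^2\int_\square(\psi^2+r^2|\nabla\psi|^2).$$
Summing over a tiling yields $\|(m-m^r)\psi\|_2\le C[m]$. Since $\nabla\rho=2\psi\nabla\psi$ and $2\|\nabla\psi\|_2=\sqrt J$, Cauchy–Schwarz bounds the contribution of $m-m^r$. ∎

## 3 Upper bounds on the nonlinearity

**Theorem 3.1.** Suppose Assumption 2.1 holds and $0\le\varepsilon\le1$.

(a) If the noise is additive and $I_T$ is $\varepsilon$-close to $Q$, then
$$\sup_x|F(x)-\langle\alpha,Ax+y_0\rangle|\le C|\alpha|\big(\varepsilon\sqrt T+\varepsilon^{3/2}\sqrt L\,T\big),$$
where $C$ depends only on $d,A,\Sigma$. If $\varepsilon=0$, then $f$ itself is affine.

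(b) If the system is $\varepsilon$-Brownian, with possibly state-dependent noise, then
$$\sup_x|F(x)-\langle\alpha,x\rangle|\le C_d|\alpha|\sqrt{\lambda_1\varepsilon L}\;T.$$

Throughout this section, constants depend only on $d,A,\Sigma$, and in particular not on $L$.

### 3.1 Control of the flow via the controllability Gramian

Since $I_1(x,\varphi_1(x))=0$, condition (2.1) forces $\varphi_1(x)=Ax+y_0$. In particular, $A$ is invertible. The next result shows that (2.1) also constrains the flow at intermediate times. Write $\Lambda_s=D\varphi_s$.

**Proposition 3.1.** Under the hypotheses of either part of Theorem 3.1:

1. $\|\Lambda_s^{\pm1}\|_\infty\le C$ for $0\le s\le1$.
2. $[\Lambda_s]\le C\varepsilon$ for $0\le s\le1$.
3. There are measurable functions with $|j|\le d\varepsilon/2$ and $|q|\le C$ such that $\operatorname{div}f=\langle f,\nabla j\rangle+q$, in the sense that
$$\int(\operatorname{div}f-q)\zeta=-\int j\operatorname{div}(\zeta f),\qquad\zeta\in C_c^\infty.\tag{3.1}$$

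*Proof.* Call $x$ regular if $f$ is differentiable at $\varphi_t(x)$ for almost every $t\in\mathbb R$. The regular set is flow-invariant. It has full measure by the theorems of Rademacher and Fubini, because each $\varphi_t$ is bi-Lipschitz.

At a regular point, Grönwall's inequality and dominated convergence justify linearization along the trajectory. Thus $\dot\Lambda_t=Df(\varphi_t(x))\Lambda_t$, and a small control $u$ steers $x$ to
$$
\varphi_1(x)+\mathcal Lu+o(\|u\|_2),\qquad \mathcal Lu=A\int_0^1\Lambda_t^{-1}g(\varphi_t(x))u(t)\,dt.
$$
Let $\Gamma(x)=\mathcal L\mathcal L^*$ be the Gramian. Apply the lower bound in (2.1) to the endpoint of the control $ru$ and let $r\to0$. This gives $\langle\mathcal Lu,\Sigma^{-1}\mathcal Lu\rangle\le e^\varepsilon\|u\|_2^2$ for all $u$, that is, $\Gamma\preceq e^\varepsilon\Sigma$.

Conversely, the upper bound provides controls $u_r$ reaching $\varphi_1(x)+rz$ with
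$$\|u_r/r\|_2^2\le e^\varepsilon\langle z,\Sigma^{-1}z\rangle+o(1).$$
Since $\mathcal L(u_r/r)\to z$ and $\langle\mathcal Lu,\Gamma^{-1}\mathcal Lu\rangle\le\|u\|_2^2$, we get $\Gamma^{-1}\preceq e^\varepsilon\Sigma^{-1}$. Hence $P:=A^\top\Gamma^{-1}A$ and $P_0:=A^\top\Sigma^{-1}A$ satisfy
$$e^{-\varepsilon}P_0\preceq P(x)\preceq e^\varepsilon P_0.\tag{3.2}$$

Set $N_s=\Lambda_s^\top P(\varphi_s(x))\Lambda_s$. The chain rule $\Lambda_t(\varphi_s(x))=\Lambda_{t+s}(x)\Lambda_s(x)^{-1}$ gives
$$N_s^{-1}=\int_s^{s+1}\Lambda_t^{-1}a(\varphi_t(x))\Lambda_t^{-\top}dt.$$
We have $\Lambda_{s+1}=A\Lambda_s$, and either $a\equiv\mathrm{Id}$ or $\varphi_1$ is the identity. In both cases, differentiation yields
$$
\dot N_s=\Lambda_s^\top(PSP)(\varphi_s(x))\Lambda_s,\qquad S:=\mathrm{Id}-A^{-1}A^{-\top}.\tag{3.3}
$$
The Jacobian of $f$ does not appear in (3.3). By (3.2), $-CN_s\preceq\dot N_s\preceq CN_s$, and item 1 follows.

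For item 2, put $U_s=\Lambda_s^\top P_0\Lambda_s$. Equations (3.2) and (3.3) give
$$U_s=P_0+\int_0^s\Lambda_t^\top P_0SP_0\Lambda_t\,dt+O(\varepsilon).$$
The integrand is a Lipschitz function of the bounded matrix $\Lambda_t$, so
$$[U_s]\le C\varepsilon+C\int_0^s[\Lambda_t]\,dt.\tag{3.4}$$

We claim that $[\Lambda_s]\le C[U_s]$. Given a ball $B$, let $B'$ be its dilate by a large constant and put $V=((U_s)_{B'})^{1/2}$. By item 1, $\|V^{\pm1}\|\le C$ whatever the dilation. We can therefore fix the dilation so that $VB\subset B''\subset VB'$ for some ball $B''$.

The map $\psi(z)=P_0^{1/2}\varphi_s(V^{-1}z)$ has positive Jacobian determinant. Consequently
$$\operatorname{dist}(D\psi,SO(d))\le|D\psi^\top D\psi-\mathrm{Id}|\le C|U_s(V^{-1}z)-V^2|.$$
Theorem 2.1 on $B''$ proves the claim. Item 2 now follows from (3.4) and Grönwall's inequality.

For item 3, let $j=-\frac12\log\det(P_0^{-1}P)$ and $q=\frac12\operatorname{tr}(SP)$. Their bounds follow from (3.2). Computing $\frac d{ds}\log\det N_s$ from (3.3) and from Liouville's formula gives
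$$j(\varphi_s(x))-j(x)=\int_0^s(\operatorname{div}f-q)(\varphi_t(x))\,dt.$$
Multiply by $\zeta(x)/s$, integrate, change variables on the left, and let $s\to0$. Since
$$s^{-1}\big((\zeta\circ\varphi_{-s})\det\Lambda_{-s}-\zeta\big)\to-\operatorname{div}(\zeta f)\quad\text{in }L^1,$$
we obtain (3.1). ∎

If $\varepsilon=0$, item 2 makes every $\varphi_s$, $0\le s\le1$, affine, and hence $f$ is affine. To prove the inequalities of Theorem 3.1, we may assume $\varepsilon,L>0$ by taking limits.

*Proof of Theorem 3.1(b).* Let $Z_t=\langle\alpha,\varphi_{1-t}\rangle^\ell$. Then $Z_0=Z_1=\langle\alpha,\cdot\rangle$, and $\|D^2Z_t\|\le C\varepsilon/\ell$ by item 2. Moreover,
$$(\partial_tZ_t+\langle f,\nabla Z_t\rangle)(x)=\int\big\langle\alpha,\Lambda_{1-t}(y)(f(x)-f(y))\big\rangle\,\omega_\ell(x-y)\,dy=O(L\ell).$$
Itô's formula gives $|F(x)-\langle\alpha,x\rangle|\le C(L\ell+\lambda_1\varepsilon/\ell)$. Take $\ell=\sqrt{\lambda_1\varepsilon/L}$. ∎

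### 3.2 Additive noise via Fisher information

For additive noise, we gain a further factor of $\varepsilon$ by showing that the transition density oscillates little at small scales.

*Proof of Theorem 3.1(a).* Put $\ell=\sqrt{\varepsilon/L}$ and fix $0<\kappa\le\min\{\ell,1/L\}$. Let $\tilde X$ solve the SDE with drift $f^\kappa$, started at $x$.

The derivatives of $f^\kappa$ are bounded. By standard density estimates, the density $\rho_t$ of $\tilde X_t$ is therefore smooth and positive, it decays rapidly together with its derivatives, and $\log\rho_t$ grows at most quadratically, all locally uniformly in $t>0$. These qualitative facts justify the integrations by parts below. Define
$$\mathcal H_t=-\int\rho_t\log\rho_t,\qquad J_t=\int\frac{|\nabla\rho_t|^2}{\rho_t},\qquad \mathcal M=\int_0^1\sqrt{J_t}\,dt.$$

*Step 1: reduction to $\mathcal M$.* For a 1-Lipschitz function $\zeta$, the function $Z_t=\zeta\circ\varphi_{1-t}$ is $C$-Lipschitz and solves $\partial_tZ+\langle f,\nabla Z\rangle=0$ almost everywhere. Test the Fokker–Planck equation against $Z$ and use $|f^\kappa-f|\le L\kappa$. This gives
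$$|\mathbf E\zeta(\tilde X_1)-\zeta(\varphi_1(x))|\le\frac12\int_0^1\Big|\int\langle\nabla Z_t,\nabla\rho_t\rangle\Big|\,dt+CL\kappa.$$
For $\zeta=|\cdot-\varphi_1(x)|$, use $\|\nabla\rho_t\|_1\le\sqrt{J_t}$. For $\zeta=\langle\alpha,\cdot\rangle$, use Lemma 2.1 and item 2 of Proposition 3.1. The results are
$$\mathbf E|\tilde X_1-\varphi_1(x)|\le C(\mathcal M+1),\qquad |\mathbf E\langle\alpha,\tilde X_1-\varphi_1(x)\rangle|\le C(\varepsilon\mathcal M+L\kappa).\tag{3.5}$$

*Step 2: a corrected entropy.* The Fokker–Planck equation gives
$$\dot{\mathcal H}_t=\tfrac12J_t+\int\rho_t\operatorname{div}f^\kappa.$$
The divergence may be of order $L$, but most of it can be cancelled using $j$. By (3.1), we have a commutator estimate of the type introduced by DiPerna and Lions (1989):
$$
\begin{aligned}
&\langle f,\nabla j^\ell\rangle(z)-(\operatorname{div}f-q)^\ell(z)\\
&\quad=\int j(y)\big[\langle f(z)-f(y),\nabla\omega_\ell(z-y)\rangle+\omega_\ell(z-y)\operatorname{div}f(y)\big]dy=O(\varepsilon L).
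\end{aligned}
$$
Also $|\nabla j^\ell|\le C\varepsilon/\ell$, so $\langle f^\kappa-f,\nabla j^\ell\rangle=O(\varepsilon L)$. Hence
$$
\begin{aligned}
\frac d{dt}\Big(\mathcal H_t-\int j^\ell\rho_t\Big)
&=\frac{J_t}2+\int\Big\langle f^\ell-f^\kappa+\frac12\nabla j^\ell,\nabla\rho_t\Big\rangle+O(1+\varepsilon L)\\
&\ge\frac{J_t}2-C\Big(L\ell+\frac\varepsilon\ell\Big)\sqrt{J_t}-C(1+\varepsilon L)\ \ge\ \frac{J_t}4-\nu,
\end{aligned}
$$
with $\nu=C(1+\varepsilon L)$. The function $\mathcal E_t=\mathcal H_t-\int j^\ell\rho_t+\nu t+d/2$ thus satisfies
$$\dot{\mathcal E}_t\ge J_t/4,\qquad \mathcal H_t\le\mathcal E_t\le\mathcal H_t+\nu+d.$$

*Step 3: Nash's argument.* The inequality $J_t\ge2\pi e\,d\,e^{-2\mathcal H_t/d}$ of Stam (1959) implies $\frac d{dt}e^{2\mathcal E_t/d}\ge1$. Therefore $r_t:=\mathcal E_t-\frac d2\log t$ is nonnegative. Integrating by parts, for every $s\in(0,1)$,
$$\int_s^1\sqrt t\,J_t\,dt\le4\int_s^1\sqrt t\,\Big(\dot r_t+\frac d{2t}\Big)dt\le4(\mathcal E_1+d).$$
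By Cauchy–Schwarz, $\mathcal M^2\le8(\mathcal E_1+d)<\infty$.

Comparing $\rho_1$ with a radial exponential density gives $\mathcal H_1\le d\log(C\,\mathbf E|\tilde X_1-\varphi_1(x)|)$. The first bound in (3.5) now yields
$$\mathcal M^2\le C\log(2+\mathcal M)+C(1+\varepsilon L),$$
so $\mathcal M\le C\sqrt{1+\varepsilon L}$. Insert this into the second bound in (3.5) and let $\kappa\to0$, using $|\tilde X_1-X_1|\le L\kappa e^L$. ∎

## 4 A matching lower bound

**Theorem 4.1.** Let $d\ge2$, $0<\varepsilon\le1$, $LT\ge7$ and $\alpha\in\mathbb R^d$. There is an $\varepsilon$-Brownian system with additive noise and a smooth $L$-Lipschitz drift such that, for every affine function $F_0$,
$$\sup_x|F(x)-F_0(x)|\ge c_d|\alpha|\big(\varepsilon\sqrt T+\varepsilon^{3/2}\sqrt L\,T\big).$$

**Remark 4.1.** Restrictions on $d$ and $LT$ are necessary. An $\varepsilon$-Brownian system has a $T$-periodic flow. This forces $f=0$ if $d=1$, and also if $LT<2\pi$, since nonconstant periodic orbits have period at least $2\pi/L$ (Yorke, 1969).

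### 4.1 Removing time dependence via a rotation

Put $n=d-1$. Take smooth compactly supported functions
$$h:(0,1)\times\mathbb R^n\to\mathbb R^n,\qquad \gamma:(0,1)\times\mathbb R^n\to[-\tfrac12,\tfrac12],$$
extended periodically in time. Assume that
$$\|Dh\|_\infty+\|\nabla\gamma\|_\infty\|h\|_\infty\le r\quad\text{for some }0<r\le\tfrac14,$$
and consider
$$dY_t=w(t,Y_t)\,dt+\sqrt{1+\gamma(t,Y_t)}\,dW_t,\qquad w:=-(\mathrm{Id}+Dh)^{-1}\partial_th.\tag{4.1}$$
The flow of $w$ conserves $\xi+h(t,\xi)$, so every noiseless trajectory returns to its starting point at time 1.

We embed (4.1) in an autonomous system by using an angle as a clock. Give $\mathbb R^d$ coordinates $z^0,\dots,z^n$. Identify $\mathbb R^n$ with $\{z^0=0\}$, and let $\Pi$ be the orthogonal projection onto it. Let $O_s$ be the rotation by $2\pi s$ in the $(z^0,z^1)$-plane. For large $R$, put
$$\mathsf R_sz=O_s(z+Re_1)-Re_1,$$
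and let $v$ be the vector field generating $\mathsf R_s$.

Each point off the rotation axis is uniquely $z=\mathsf R_s\xi$, with $s\in\mathbb R/\mathbb Z$, $\xi\in\mathbb R^n$ and $\xi^1>-R$. Define
$$f(z)=v(z)+O_sw(s,\xi),\qquad a(z)=\mathrm{Id}+\gamma(s,\xi)O_s\Pi O_{-s},\qquad\Psi(z)=z+O_sh(s,\xi).$$
The perturbations vanish near the axis, so these maps are smooth. Finally, let
$$\tilde a(t,z)=\mathrm{Id}+\gamma(t+s,\xi)O_s\Pi O_{-s},\qquad \bar I(x,y)=\inf\frac12\int_0^1\langle\dot z,\tilde a(t,z)^{-1}\dot z\rangle\,dt,$$
where the infimum is over paths from $x$ to $y$.

**Lemma 4.1.** As $R\to\infty$, the system $(f,a)$ has the following properties.

1. $\operatorname{Lip}f\le2\pi+\|Dw\|_\infty+o(1)$ and $\operatorname{Lip}a\le\|\nabla\gamma\|_\infty+o(1)$.
2. For large $R$ and all $x,y$, with absolute implied constants,
$$I_1(x,y)=e^{O(r)}\bar I(\Psi(x),\Psi(y)),\qquad|\Psi(y)-\Psi(x)|=e^{O(r)}|y-x|.$$
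In particular, the system is $O(r)$-Brownian if $\gamma=0$.
3. For $\alpha\in\mathbb R^n$, the mean and variance of $\langle\alpha,X_1\rangle$ converge to those of $\langle\alpha,Y_1\rangle$, uniformly for $X_0=Y_0$ in compact subsets of $\mathbb R^n$.

Moreover, for fixed $R$, the function $F(x)-\langle\alpha,x\rangle$ is bounded and tends to zero at infinity.

*Proof.* We have $D\xi=\Pi O_{-s}$, and $|\nabla s|=O(1/R)$ on the support of the perturbations. This gives item 1. For large $R$, it also gives $\|D\Psi-\mathrm{Id}\|\le2r$ and $\|a\circ\Psi-a\|\le2r$. In particular, $\Psi$ is a diffeomorphism with the stated distortion.

Since $\Psi(\mathsf R_s\xi)=\mathsf R_s(\xi+h(s,\xi))$, the definition of $w$ gives $D\Psi\,f=v\circ\Psi$. For any path $z(t)$, it follows that
$$\tfrac d{dt}\Psi(z)-v(\Psi(z))=D\Psi(z)\,(\dot z-f(z)).$$
The cost of $z$ in the system $(f,a)$ is thus $e^{O(r)}$ times the cost of $\Psi(z)$ in the system $(v,a)$. Applying $\mathsf R_{-t}$ to paths fixes their endpoints and identifies the minimum action of $(v,a)$ with $\bar I$. This proves item 2.

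The process $Z_t=\mathsf R_{-t}X_t$ agrees with $X_t$ at times 0 and 1. It has drift $O_sw(t+s,\xi)$ and diffusion matrix $\tilde a$. These coefficients are bounded and Lipschitz, uniformly in $R$. They converge locally uniformly to $w(t,\Pi z)$ and $\mathrm{Id}+\gamma(t,\Pi z)\Pi$. Realizing the equations with a common Brownian motion, Grönwall's inequality gives convergence in $L^2$, and hence item 3.

Finally, the drift of $Z$ is bounded and has bounded support. The probability of reaching that support by time 1 tends to zero as $|x|\to\infty$. ∎

### 4.2 Noise-induced drift via travelling waves

Let $b:(0,1)\times\mathbb R^n\to\mathbb R^n$ and $\chi:(0,1)\times\mathbb R^n\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on the support of $b$. Take $\gamma=0$ and
$$
h(t,\xi)=\frac\delta kH(t,\xi;k^2t,k\xi),\qquad H^i(t,\xi;\tau,y)=\sum_\pm p^i_\pm\sin(y^i\pm\tau),\qquad p^i_\pm=\chi\pm\tfrac52b^i.
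$$

**Proposition 4.1.** There is a constant $C$, depending only on $n$ and the $C^3$ norms of $b$ and $\chi$, with the following property. If $1/k\le\delta\le1/C$, then $\|Dh\|_\infty\le C\delta$ and $\|Dw\|_\infty\le C\delta k^2$. Moreover, for all $Y_0$ and $t\le1$,
$$\Big\|Y_t-Y_0-\delta^2k\int_0^tb(s,Y_s)\,ds-W_t\Big\|_{L^2}\le C(\delta+\delta^3k).\tag{4.2}$$

*Proof.* Differentiation gives the first two bounds and the expansion
$$w=-\delta k\,\partial_\tau H+\delta^2k\,D_yH\,\partial_\tau H+O(\delta^3k).\tag{4.3}$$

We use the corrector method of periodic homogenization (Bensoussan, Lions and Papanicolaou, 1978). Let $P$ be one of the finitely many trigonometric polynomials in $(\tau,y)$ that arise below, with coefficients depending on $(t,\xi)$. Write $\overline P$ for its mean over $(\tau,y)$, and $P^\sharp$ for the mean-zero solution of
$$(\partial_\tau+\tfrac12\Delta_y)P^\sharp=\overline P-P.$$
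This solution exists because the symbol of the operator vanishes only at frequency zero.

Evaluate all integrands at $(s,Y_s;k^2s,kY_s)$, and measure errors in $L^2$. Itô's formula for $k^{-2}P^\sharp$ gives
$$\int_0^t(P-\overline P)=\frac1k\int_0^tD_yP^\sharp\,w+O(1/k)=-\delta\int_0^tD_yP^\sharp\,\partial_\tau H+O(\delta^2+1/k).$$
In particular, $\int_0^t(P-\overline P)=O(\delta)$. Applying this crude bound to the integrand on the right improves the estimate to
$$\int_0^t(P-\overline P)=-\delta\int_0^t\overline{D_yP^\sharp\,\partial_\tau H}+O(\delta^2+1/k).$$

Use the improved estimate on the first term of (4.3), and the crude one on the second. With $\Theta=H+(\partial_\tau H)^\sharp$, this yields
$$\int_0^tw=\delta^2k\int_0^t\overline{D_y\Theta\,\partial_\tau H}+O(\delta+\delta^3k).$$
Since $(\partial_\tau+\frac12\Delta_y)\Theta=\frac12\Delta_yH$, we have
$$\Theta^i=\frac15\sum_\pm p^i_\pm\big(\sin(y^i\pm\tau)\pm2\cos(y^i\pm\tau)\big).$$
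The $i$th component of $\overline{D_y\Theta\,\partial_\tau H}$ is therefore $\frac1{10}\big((p^i_+)^2-(p^i_-)^2\big)=b^i$. ∎

For constant amplitudes, the coefficient $1/10$ agrees with equation (19) of Jansons and Lythe (1998).

*Proof of Theorem 4.1.* Take $T=1$, $\alpha=e_1$, $\gamma=0$ and $Y_0=0$. It suffices to find $h$ such that $\|Dh\|_\infty$ is at most a small multiple of $\varepsilon$, $\|Dw\|_\infty\le L/20$, and
$$\mathbf EY_1^1\ge c(\varepsilon+\varepsilon^{3/2}\sqrt L).\tag{4.4}$$
Indeed, $2\pi+L/20<L$, so Lemma 4.1 then gives an admissible system. Its function $F(x)-x^1$ is bounded, vanishes at infinity, and is at least $\frac12\mathbf EY^1_1$ at the origin. Its uniform distance from every affine function is therefore at least $\frac14\mathbf EY_1^1$.

Fix $\theta\in C_c^\infty((0,1);[0,1])$ with $\int\theta\ge\frac12$. Put $\delta=c_1\varepsilon$ with $c_1$ small, and then choose $C_1$ large. Both depend only on $d$.

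*Suppose $\varepsilon L\ge C_1$.* Take $k=\sqrt{L/\varepsilon}$, so that
$$\delta k^2=c_1L,\qquad \delta k\ge c_1\sqrt{C_1},\qquad\beta:=\delta^2k=c_1^2\varepsilon^{3/2}\sqrt L.$$
Let $b=\theta(t)\zeta(\xi/M)e_1$, where $0\le\zeta\le1$ is a cutoff equal to 1 on the unit ball, and scale $\chi$ in the same way. The constant in Proposition 4.1 is independent of $M\ge1$. Thus $\|Y_t\|_{L^2}\le C(1+\beta)$, and for large $M$ we have $\mathbf P(|Y_t|\le M)\ge\frac12$ for every $t\le1$. By (4.2),
$$\mathbf EY_1^1\ge\beta/4-C\beta\big(\delta+1/(\delta k)\big)\ge\beta/8.$$
This proves (4.4) in this case.

*Suppose $\varepsilon L<C_1$.* Take $h=\delta\,\theta(t)\psi(\xi)e_1$, where $\psi\in C_c^\infty$ is fixed and
$$c_2:=\frac12\int_0^1\theta(t)\,\mathbf E\Delta\psi(W_t)\,dt>0.$$
A sufficiently wide cutoff of $|\xi|^2$ will do. Then $Dh$, $w$ and $Dw$ are $O(\delta)$, and $Y_t=W_t+O(\delta)$. Itô's formula for $Y_t+h(t,Y_t)$ gives $\mathbf EY^1_1=c_2\delta+O(\delta^2)$. This again proves (4.4). ∎

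## 5 Function representation with a nearly Brownian action

We now show that the thresholds in Theorem 3.1 already permit universal approximation. An input $x\in\mathbb R^m$ is loaded as $(0,0,x)\in\mathbb R^{m+2}$. The coordinate $z^0$ serves the clock, and $z^1$ holds the output.

**Theorem 5.1.** Let $G$ be continuous on a compact set $K\subset\mathbb R^m$, and let $\eta>0$. Put $d=m+2$, $T=1$ and $\alpha=e_1$. There is $C=C(G,K,\eta)$ such that, for every $\varepsilon\in(0,1]$, an $\varepsilon$-Brownian system with smooth coefficients satisfies
$$|F(0,0,x)-G(x)|\le\eta,\qquad \operatorname{var}[\langle\alpha,X_1\rangle\mid X_0=(0,0,x)]\le(1+\eta)^2\qquad(x\in K).$$
The system can be chosen in either of two ways:

(a) with additive noise and $\operatorname{Lip}f\le C\varepsilon^{-3}$;

(b) with $\frac12\mathrm{Id}\preceq a\preceq\frac32\mathrm{Id}$ and $\operatorname{Lip}f+\operatorname{Lip}a\le C\varepsilon^{-1}$.

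If $\max_K|G|>\eta$, both orders are optimal as $\varepsilon\to0$.

*Proof.* Optimality follows from Theorem 3.1, because $\langle\alpha,(0,0,x)\rangle=0$. For existence, it suffices to treat small $\varepsilon$.

Approximate $G$ on $K$ by $\tilde G\in C_c^\infty(\mathbb R^m)$. For $\xi=(\xi^1,x)$, set
$$b(t,\xi)=\theta(t)\,\zeta(\xi^1)\,\tilde G(x)\,e_1,$$
where $\theta$ is a smooth probability density supported in $(0,t_0)$ and $\zeta$ is a wide cutoff. Let $dY^\circ=b(t,Y^\circ)\,dt+dW$, with $Y_0^\circ=(0,x)$.

As $t_0\to0$ and the cutoff widens, the first coordinate of $Y_1^\circ$ tends to $\tilde G(x)+W^1_1$ in $L^2$, uniformly in $x$. Fix $b$ so that this coordinate is within $\eta/2$ of $G(x)+W_1^1$ for all $x\in K$, and fix $\chi$ as in Section 4.2. By item 3 of Lemma 4.1, it remains to approximate $Y_1^\circ$ in $L^2$ by a solution of (4.1), while controlling the action and the Lipschitz constants.

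*(a)* Apply Proposition 4.1 with $\delta=c\varepsilon$ and $k=\delta^{-2}$. Equation (4.2) and Grönwall's inequality give $\|Y_1-Y_1^\circ\|_{L^2}\le C\delta$, while $\|Dw\|_\infty\le C\delta^{-3}$. Lemma 4.1 completes the proof of this part.

*(b)* For $\lambda\ge1$ and large $k$, take
$$\vartheta=k\xi^1+\lambda k^2t,\qquad\gamma=\tfrac12\chi\sin\vartheta,\qquad h=-8k^{-2}\,b\sin\vartheta.\tag{5.1}$$
Then $r=O(1/k)$, $w=O(\lambda)$, $Dw=O(\lambda k)$ and $\nabla\gamma=O(k)$. The drift of $Y_t+h(t,Y_t)$ is
$$\tfrac12(1+\gamma)\Delta h=b+4b\sin\vartheta-b\cos2\vartheta+O(1/k).$$

For fixed $\psi\in C_c^\infty$ and $l=1,2$, Itô's formula for $\psi e^{il\vartheta}/(il\lambda k^2)$ shows that the time integral of $\psi e^{il\vartheta}$ along $Y$ is $O(1/k+1/\lambda)$ in $L^2$. Hence, in $L^2$,
$$Y_t=Y_0+\int_0^tb(s,Y_s)\,ds+\int_0^t\sqrt{1+\gamma}\,dW_s+O(1/k+1/\lambda),$$
$$\sigma_t:=\int_0^t(1+\gamma(s,Y_s))\,ds=t+O(1/k+1/\lambda).$$

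By a time change, the stochastic integral equals $\tilde W_{\sigma_t}$ for a Brownian motion $\tilde W$, in whose underlying filtration $\sigma_t$ is a bounded stopping time. Thus $\mathbf E|\tilde W_{\sigma_t}-\tilde W_t|^2=n\,\mathbf E|\sigma_t-t|$. Driving $Y^\circ$ by $\tilde W$ and using Grönwall's inequality gives
$$\|Y_1-Y_1^\circ\|_{L^2}\le C(1/k+1/\lambda)^{1/2}.$$
Fix $\lambda$ large and take $k=C/\varepsilon$. In view of Lemma 4.1, only the following estimate remains.

**Lemma 5.1.** For $\gamma$ as in (5.1), with $k$ and then $R$ sufficiently large,
$$\bar I(x,y)=e^{O(1/k)}|y-x|^2/2\qquad\text{for all }x,y.$$

To prove it, choose $M$ so that $\chi$ is supported in $|\xi|<M$.

*The flat problem.* For any $s_0$, consider the cost
$$\frac12\int_0^1\frac{|\dot\xi|^2}{1+\gamma(t+s_0,\xi)}\,dt$$
on $\mathbb R^n$. Differentiate the periodic extension of $-\chi\cos\vartheta/(2\lambda k^2)$ along a path. This gives
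$$\Big|\int_0^1\gamma(t+s_0,\xi(t))\,dt\Big|\le\frac Ck\big(1+\text{length of the path inside }\{|\xi|\le M\}\big).\tag{5.2}$$

If the part of a path between its first and last visits to this ball has length greater than $4M$, replacing it by a constant-speed chord lowers the cost, because $\frac12\le1+\gamma\le\frac32$. We may therefore restrict to paths for which (5.2) is $O(1/k)$. By Cauchy–Schwarz, their cost is at least
$$\frac{|\xi(1)-\xi(0)|^2}{2\int_0^1(1+\gamma)\,dt}.$$

Equality holds for the segment traversed with speed proportional to $1+\gamma$. The proportionality constant exists by the intermediate value theorem, and (5.2) is again $O(1/k)$. The minimum cost is thus $e^{O(1/k)}$ times the Euclidean one. The same holds after adjoining a coordinate with constant diffusion coefficient 1.

*Endpoints with $|y-x|\le k$.* A path costing no more than the constant-speed segment stays within distance $2k$ of $x$, both for $\bar I$ and for the flat problem. If that ball misses the tube $\{|\xi|\le M\}$, the claim is immediate. Otherwise, put $s_0=s(x)$ and apply the isometry $\mathsf R_{-s_0}$. On the ball, $\tilde a$ becomes
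$$\mathrm{Id}+\gamma(t+s_0,\Pi z)\Pi+o(1)$$
as $R\to\infty$, uniformly in $x$. The flat estimate applies.

*Endpoints with $|y-x|>k$.* Along the constant-speed segment, $\xi^1$ is convex and the other components of $\xi$ are affine. The variation of $\xi$ inside the tube is therefore at most $4nM$. Since $|\dot\xi|\le|y-x|$, we get
$$\bar I(x,y)\le\tfrac12|y-x|^2+2nM|y-x|.$$

For the reverse bound, let $\Phi$ be the radial map of $\mathbb R^n$ that vanishes for $|\xi|\le M$, is the identity for $|\xi|\ge(k+1)M$, and interpolates linearly along rays. It is $(1+1/k)$-Lipschitz and moves points by at most $M$.

The map $\mathsf R_s\xi\mapsto\mathsf R_s\Phi(\xi)$ removes all motion in $\xi$ wherever $\tilde a\ne\mathrm{Id}$. It changes tangential speeds by a factor $1+O(1/R)$. For large $R$, the image of any path therefore has squared speed at most $(1+1/k)^2\langle\dot z,\tilde a^{-1}\dot z\rangle$. Consequently
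$$\bar I(x,y)\ge\tfrac12(1+1/k)^{-2}(|y-x|-2M)^2.$$
This proves the lemma and the theorem. ∎

**Remark 5.1.** The other deterministic quantities used by Veeravalli and Raginsky (2022) do not reveal $G$ either. Every $\varepsilon$-Brownian system has $\varphi_T(x)=x$. By (3.2) and (3.3), its stability constant $S_T(f)=\int_0^T\|D\varphi_t\|_\infty^2\,dt$ lies between $e^{-2\varepsilon}T$ and $e^{2\varepsilon}T$. Sampling nevertheless remains efficient: in Theorem 5.1, the average of $N$ independent outputs estimates $F$ on $K$ with mean squared error at most $(1+\eta)^2/N$.

**Remark 5.2.** We have not optimized the dependence of the constants on $d$. Sharpness, and the upper bound for state-dependent noise, are proved only for the Brownian form. Our examples satisfy Assumption 2.1 but are not tied to a particular network architecture.

## References

- A. Bensoussan, J.-L. Lions and G. Papanicolaou (1978). *Asymptotic Analysis for Periodic Structures.* North-Holland.
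- L. Blake, J. Maclean and S. Balasuriya (2023). The convergence of stochastic differential equations to their linearisation in small noise limits. arXiv:2309.16334.
- M. Büttiker (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.
- R. Coifman, P.-L. Lions, Y. Meyer and S. Semmes (1993). Compensated compactness and Hardy spaces. *J. Math. Pures Appl.* 72.
- F. Delarue and S. Menozzi (2010). Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259.
- R. DiPerna and P.-L. Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
- G. Friesecke, R. James and S. Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55.
- R. Huang and T. Kumagai (2016). Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. *Electron. Commun. Probab.* 21.
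- K. Jansons and G. Lythe (1998). Stochastic Stokes' drift. *Phys. Rev. Lett.* 81; arXiv:physics/9808042.
- F. John (1961). Rotation and strain. *Comm. Pure Appl. Math.* 14.
- S. Menozzi, A. Pesce and X. Zhang (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272.
- J. Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Q.-C. Pham, N. Tabareau and J.-J. Slotine (2009). A contraction theory approach to stochastic incremental stability. *IEEE Trans. Automat. Control* 54.
- S.-J. Sheu (1991). Some estimates of the transition density of a nondegenerate diffusion Markov process. *Ann. Probab.* 19.
- A. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.
- T. Veeravalli and M. Raginsky (2022). Nonlinear controllability and function representation by neural stochastic differential equations. arXiv preprint; *L4DC* 2023.
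- T. Veeravalli and M. Raginsky (2023). A constructive approach to function realization by neural stochastic differential equations. arXiv:2307.00215.
- J. Yorke (1969). Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22.
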